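# ARM: A Minimax Approach to Constant Treatment Effects in Smooth Low-Dimensional Mediator Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative methods for high-dimensional mediation analysis describe $p$ mediators as a treatment shift plus a function of $d$ unobserved noise variables. We determine how accurately the shift can be estimated from $n$ treated and $n$ control units when $d<p$. We assume randomized treatment, a constant effect, and a latent law with bounded density and second moment whose density is bounded below on a cube. The generator is unknown and bi-Lipschitz, has $k\ge2$ bounded derivatives, and is curved enough that no shift is everywhere nearly tangent to its image. Without measurement error, the minimax rate in probability is $n^{-k-1}(\log n)^{1-k}$ for $d=1$, $n^{-k/2}(n\log n)^{-1/2}$ for $d=2$, and $n^{-k/d-1/2}$ for $d\ge3$. We also find the rate for every bound $\sigma\le1$ on the measurement error. The upper and lower bounds match, including logarithms, with constants independent of $p$. The upper bound is attained by a new estimator, Anchored Residual Matching (ARM). The lower bound holds even when the latent variables are revealed.

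## Introduction

Mediation analysis splits the effect of a treatment into a direct part and a part carried by mediators. In a partially linear model the indirect effects are the products $a_jb_j$, where $a$ is the effect of the treatment on the mediators and $b$ is the effect of the mediators on the outcome. High-dimensional procedures commonly estimate $a$ by one regression per mediator (Zhang et al. 2016), with error of order $n^{-1/2}$.

The GAHMN network (Zhang, Lin, et al.) models the mediators jointly. It passes a latent noise vector through a shared network and adds the treatment linearly in the last layer. Its authors use this design to represent correlations with $O(p)$ parameters. The design also has a geometric consequence. If there are fewer latent variables than mediators, the two arms lie on two copies of one low-dimensional surface, and $a$ is the translation between the copies.

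This suggests a question: *if the mediator block is correct, how accurately do the data determine $a$?* The surface is unknown, the latent variables are unobserved, and no unit appears in both arms.

We answer the question for constant effects in a randomized study with a smooth, bi-Lipschitz, curved generator. The precise conditions are (A1)–(A4) below. For latent dimension $d$ and integer smoothness $k\ge2$, the minimax rate without measurement error is

$$
r_n=\begin{cases}
n^{-k-1}(\log n)^{1-k},& d=1,\\
n^{-k/2}(n\log n)^{-1/2},& d=2,\\
n^{-k/d-1/2},& d\ge3.
\end{cases}\tag{1}
$$

This is polynomially faster than both the parametric rate and the rate for estimating the surface. We also determine the whole transition from (1) to $n^{-1/2}$ as bounded measurement error grows. Observing the latent variables would improve none of these rates.

## Benchmark Methods and Limitations

### Notations and Benchmark Methods

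We observe $(T_i,M_i)$ for $n$ controls with $T_i=0$ and $n$ treated units with $T_i=1$, where

$$
M_i=aT_i+B_i,\qquad B_i=g(Z_i)+\epsilon_i .\tag{2}
$$

Here $g:\mathbb R^d\to\mathbb R^p$ is unknown, $Z_i$ is latent, and $|\epsilon_i|\le\sigma$. The effect $a$ lies in a known subspace $\mathcal A$, which is normally $\mathbb R^p$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. The matrix $N(z)$ is the orthogonal projection onto the complement of the range of $Dg(z)$.

The basic benchmark is the difference of means, with error of order $n^{-1/2}$. Three other lines of work are close to our problem.

First, a compact $C^k$ manifold can be estimated by local polynomials with Hausdorff error $(\log n/n)^{k/d}$ (Aamari and Levrard 2019). Tang and Yang (2023) and Tian and Shen (2026) study the estimation of distributions on manifolds.

Second, point-to-plane registration aligns two surfaces through their normal residuals (Chen and Medioni 1992). Its stability depends on the spread of the normals (Gelfand et al. 2003).

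Third, when the inputs are observed, smooth functions can be integrated at rate $n^{-k/d-1/2}$ (Bakhvalov 1959). Blanchet et al. (2023) treat noisy evaluations. For treatment effects with observed random covariates and Hölder exponents at most one, Gao and Han (2020) obtain noise-dependent minimax rates by keeping only unusually close matches.

### Limitations

**Plug-in guarantees are too weak.** Carrying a guarantee for the mean or for the surface over to $a$ gives at best the smaller of $n^{-1/2}$ and $(\log n/n)^{k/d}$.

**The inputs are latent.** Control variates and covariate matching use the $Z_i$, which (2) does not provide.

**Integration lower bounds do not apply.** The two arms share one function $g$, so close observations from opposite arms are very informative about $a$. Indeed, (1) beats the integration rate when $d\le2$. To our knowledge, these two rates are new even with observed inputs.

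## Methodology

ARM has an anchor block, which fits small pieces of the surface, and a matching block, which aligns the arms. It borrows local polynomials and normal residuals from the work above. As in Hodges and Lehmann (1963), it shifts one sample until a two-sample statistic vanishes.

One pass uses a tolerance $\tau\in(0,1]$ with $\tau\ge\sigma$. Put

$$
m=\min\{\lfloor n/2\rfloor,\lfloor\tau^{-d/k}\rfloor\},\qquad h=m^{-1/d},\qquad s=\tau/h^k\le1 .\tag{3}
$$

The first $m$ controls are the *anchors*.

### The Anchor Block of ARM

A *stencil* consists of anchors $x_0,x_1,\dots$, a $p\times d$ matrix $U$ with orthonormal columns, an inner radius and an outer radius. We use cluster stencils when $d=1$ and $s<s_0$, where $s_0=s_0(k,L)<2^{-k}$ is a small constant. Otherwise we use regular stencils.

**Regular stencils.** Let $\omega_0=0,\omega_1,\dots,\omega_J$ be the points $\alpha/(2k)$, where $\alpha$ ranges over the multi-indices of order at most $k-1$. Interpolation at these nodes by polynomials of degree at most $k-1$ is uniquely solvable. Fix $\eta\le1/(8k\sqrt d)$ so small that the Lagrange basis has uniformly bounded coefficients whenever each node moves by at most $\eta$. A regular stencil satisfies

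$$|x_j-x_0-hU\omega_j|\le\eta h\qquad(0\le j\le J).$$

Its inner radius is $sh$ and its outer radius is $h$.

**Cluster stencils.** These have $k$ anchors whose distances $t_j=|x_j-x_0|$ satisfy

$$\tau^{1/k}\le t_1,\qquad 2t_j\le t_{j+1}\quad(1\le j\le k-2),\qquad t_{k-1}\le h .$$

We set $U=(x_1-x_0)/t_1$. Both radii equal $\tau/(t_1\cdots t_{k-1})$.

For either type, put $u(x)=U^\top(x-x_0)$. Let $\hat\Gamma$ be the $\mathbb R^p$-valued polynomial of degree at most $k-1$ with $\hat\Gamma(u(x_j))=x_j$ for all $j$. Let $\hat N$ be the orthogonal projection onto the complement of the range of $D\hat\Gamma(0)$. The residual map is

$$F(x)=\hat N\big(x-\hat\Gamma(u(x))\big).$$

Scan the stencils in decreasing order of inner radius. Keep a stencil if its center $x_0$ is more than $4h$ from all centers kept so far. We call the kept stencils *patches*. Patch $\nu$ has center $x_\nu$, inner radius $\rho_\nu$, outer radius $h_\nu$ and residual map $F_\nu$. All choices, including one $U$ for each admissible tuple, follow a fixed measurable rule.

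### The Matching Block of ARM

Define

$$
w_\nu(x)=\frac{(1-|x-x_\nu|/h_\nu)_+}{1+|x-x_\nu|^2/\rho_\nu^2},\qquad \psi=\sum_\nu w_\nu F_\nu ,
$$

$$
\Psi(a')=\frac1n\sum_{T_i=1}\psi(M_i-a')-\frac1{n-m}\sum_{T_i=0,\ i\text{ not an anchor}}\psi(M_i).
$$

Given a pilot estimate $\tilde a\in\mathcal A$, the pass returns

$$
\hat a\in\arg\min\big\{|\Psi(a')|:\ a'\in\mathcal A,\ |a'-\tilde a|\le\tau h^{-1/2}\big\}.\tag{4}
$$

### Training of ARM

Fix a large constant $A$ and a small constant $\tau_0$, and put $\tau_*=\max\{\sigma,Ar_n\}$. Start from the difference of means, projected onto $\mathcal A$. If $\tau_*\ge\tau_0$, return it. Otherwise run passes with tolerances

$$
\tau_1=\max\{\tau_*,n^{-1/2}\},\qquad \tau_{j+1}=\max\{\tau_*,n^{-\gamma}\tau_j\},\qquad \gamma=\frac1{8kd}.
$$

Each pass uses the previous output as its pilot. Stop after the pass with tolerance $\tau_*$.

### Estimating Indirect Effects

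For any estimate $\hat b$ from an outcome model,

$$\sum_j|\hat a_j\hat b_j-a_j\hat b_j|\le|\hat b|\,|\hat a-a|.$$

By Theorem 1 below, this is $o_P(n^{-1/2})$ when $\sigma\to0$ and $|\hat b|=O_P(1)$. In that regime, estimating $a$ adds no first-order error to the indirect effects.

## Discussions

**Removing the bias.** The fitted surface has error of order $h^k$. At the true shift, both averages in $\Psi$ sample the same function under the same law. The fitting error therefore contributes variance but no bias.

**The role of dimension.** At distance $t$ from an anchor, the noiseless interpolation error is of order $h^{k-1}t$. Inverse-variance weighting leads to the integral of $t^{-2}$ near the origin of $\mathbb R^d$. It converges for $d\ge3$ and diverges logarithmically for $d=2$. On a curve the error is a product of $k$ distances, and the many ways of making this product small produce the factor $(\log n)^{k-1}$.

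**Scope.** Our bounds use Euclidean norms. If each of the $p$ mediators has unit scale, the assumptions should be checked for $M/\sqrt p$. A nonsmooth generator is covered when it is uniformly within $\sigma$ of an admissible smooth one. ARM uses $d,k,L,\sigma$ and the confidence level. We do not claim that adversarial training attains these rates, and we report no experiments.

## Theoretical View

Fix integers $d\ge1$ and $k\ge2$ and a constant $L\ge2$. Let $Q=[0,1]^d$. We make the following assumptions.

- **(A1)**: $g$ is $C^k$, $\|D^jg\|\le L$ for $1\le j\le k$, and $|g(z)-g(z')|\ge|z-z'|/L$ for all $z,z'$.
- **(A2)**: $Z$ has a density $f\le L$, with $f\ge1/L$ on $Q$, and $\mathbb E|Z|^2\le L$.
- **(A3)**: $\int_Q|N(z)e|^2dz\ge|e|^2/L$ for all $e\in\mathcal A$.
- **(A4)**: The $2n$ pairs $(Z_i,\epsilon_i)$ are i.i.d., and $|\epsilon_i|\le\sigma\le1$.

The error may depend on $Z$ and need not be centered. Standard Gaussian noise and $g(z)=(z,\sqrt{1+|z|^2},0,\dots,0)$ satisfy (A1)–(A3) with $\mathcal A=\mathbb R^p$ and $L$ independent of $p$. Assumption (A3) cannot be dropped: for $g(z)=(z,0)$ and Gaussian $Z$, a tangential shift is an ordinary Gaussian location parameter.

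Constants $c,C$ depend only on $d,k,L$ and, where present, a failure probability $\delta$. Set $\Phi(t)=1$ for $t\ge1$, and for $0<t\le1$ set

$$
\Phi(t)=\begin{cases}t\log^{k-1}(e/t),&d=1,\\ t^2\log(e/t),&d=2,\\ t^2,&d\ge3.\end{cases}
$$

The rate at noise level $\sigma$ is

$$
R_n(\sigma)=\frac{\bar\sigma}{\sqrt{n\,\Phi(n^{k/d}\bar\sigma)}},\qquad \bar\sigma=\max\{\sigma,r_n\}.\tag{5}
$$

The function $\Phi$ is increasing up to a constant factor, and $\Phi(2t)\le C\Phi(t)$. For fixed $A>0$,

$$
n\Phi(An^{k/d}r_n)\longrightarrow A,\quad A^2/2,\quad A^2\qquad\text{for } d=1,\ d=2,\ d\ge3\text{ respectively}.\tag{6}
$$

Thus $R_n(\sigma)\asymp r_n$ for $\sigma\le r_n$, and $R_n(\sigma)=\sigma/\sqrt n$ for $\sigma\ge n^{-k/d}$.

By (A1), $N$ is $C$-Lipschitz. By (A3), we can therefore fix a partition $\mathcal Q$ of $Q$ into at most $C$ congruent cubes with

$$
\sum_{I\in\mathcal Q}\inf_{z\in I}|N(z)e|^2\ge\frac{|e|^2}{2L}\qquad(e\in\mathcal A).\tag{7}
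$$

Let $z_\nu$ be the latent value of the anchor $x_\nu$, and put $V_\nu=\int_{|z|\le h_\nu}(1+|z|^2/\rho_\nu^2)^{-1}dz$. Three lemmas describe one pass under (A1)–(A4).

**Lemma 1.** If $h$ is small enough, every patch has $\tau/h\le\rho_\nu\le h_\nu\le h$. For $|x-x_\nu|\le2h_\nu$,

$$\|DF_\nu(x)-N(z_\nu)\|\le Ch .$$

If such an $x$ is also within $\tau$ of the image of $g$, then $|F_\nu(x)|\le C\tau(1+|x-x_\nu|/\rho_\nu)$.

**Lemma 2.** Fix $\delta>0$. If $h$ is small enough and $n\Phi(s)$ is large enough, then with probability at least $1-\delta$,

$$\sum_\nu V_\nu\le C\Phi(s),\qquad \sum_{\nu:z_\nu\in I}V_\nu\ge c\Phi(s)\quad\text{for all }I\in\mathcal Q .$$

**Lemma 3.** Fix $\delta>0$. If $h$ is small enough and $n\Phi(s)$ is large enough, the following holds with probability at least $1-\delta$. For every pilot $\tilde a\in\mathcal A$ with $|\tilde a-a|\le\tau h^{-1/2}$, the output (4) satisfies

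$$|\hat a-a|\le \frac{C\tau}{\sqrt{n\Phi(s)}} .$$

**Theorem 1.** For every $\delta>0$ there are $A,\tau_0,C,n_0$, depending only on $d,k,L,\delta$, such that under (A1)–(A4) and for $n\ge n_0$, ARM satisfies

$$\mathbb P\big(|\hat a-a|>CR_n(\sigma)\big)\le\delta .$$

**Theorem 2.** Suppose some $g_0$ satisfies (A1) and (A3) with $L/2$ in place of $L$. Fix a unit vector $e\in\mathcal A$ and a density $f$ satisfying (A2). There are $c>0$ and $n_0$, depending only on $d,k,L$, with the following property. For $n\ge n_0$ and $\sigma\in[0,1]$, every estimator satisfies

$$\mathbb P\big(|\hat a-a|\ge cR_n(\sigma)\big)\ge1/3$$

in some model obeying (A1)–(A4) with latent density $f$ and $a\in\{0,2cR_n(\sigma)e\}$. This remains true if the estimator is given $f$ and all the $Z_i$.

**Corollary 1.** Consider the scalar model $M=aT+G(Z)+\epsilon$ with $Z$ observed. Assume (A2) and (A4), and let $G$ be $C^k$ with $\|D^jG\|\le L$ for $1\le j\le k$. The minimax rate for $a$, in the sense of Theorems 1 and 2, is again $R_n(\sigma)$.

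The proofs are in Appendices A and B.

## Conclusion

Under (A1)–(A4), a smooth low-dimensional generator allows a constant treatment effect to be estimated at the rate (5), and no faster. When measurement error is small, this is far more accurate than separate regressions. The rate does not depend on the number of mediators or on whether the latent variables are observed. Effects that vary between units and unbounded measurement error remain open.

## References

Aamari, E.; and Levrard, C. 2019. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47(1): 177–204.

Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, 31(4): 502–516, 2015.

Blanchet, J.; Chen, H.; Lu, Y.; and Ying, L. 2023. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *Advances in Neural Information Processing Systems*, 36.

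Chen, Y.; and Medioni, G. 1992. Object modelling by registration of multiple range images. *Image and Vision Computing*, 10(3): 145–155.

Gao, Z.; and Han, Y. 2020. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Advances in Neural Information Processing Systems*, 33.

Gelfand, N.; Ikemoto, L.; Rusinkiewicz, S.; and Levoy, M. 2003. Geometrically stable sampling for the ICP algorithm. *Proceedings of 3DIM*.

Hodges, J. L.; and Lehmann, E. L. 1963. Estimates of location based on rank tests. *Annals of Mathematical Statistics*, 34(2): 598–611.

Tang, R.; and Yang, Y. 2023. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Annals of Statistics*, 51(3).

Tian, X.; and Shen, X. 2026. Manifold-aligned generative transport. arXiv:2602.19600.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Zhang, H.; Zheng, Y.; Zhang, Z.; et al. 2016. Estimating and testing high-dimensional mediation effects in epigenetic studies. *Bioinformatics*, 32(20): 3150–3154.

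Zhang, J.; Lin, Y.; Zhang, R.; Song, X.; and Ning, H. GAHMN: A generative approach for high-dimensional mediation analysis.

## Appendix A: The Upper Bound

Throughout, $\tau\le h^k\le h^2$. Call $x=g(z)+\epsilon$ with $|\epsilon|\le\tau$ a *tube point*. For two tube points, (A1) and Taylor's theorem give

$$
\frac{|z-z'|}{L}-2\tau\le|x-x'|\le L|z-z'|+2\tau,\qquad |N(z)(x'-x)|\le C(|x'-x|^2+\tau).\tag{8}
$$

### A.1 Proof of Lemma 1

A regular stencil has inner radius $\tau/h^{k-1}$. A cluster stencil has radius between $\tau/h^{k-1}$ and $\tau^{1/k}\le t_1$. This proves the bounds on the radii.

**A local chart.** Let $z_0$ be the latent value of $x_0$. We first check that $\|N(z_0)U\|\le1/2$.

For a regular stencil, the nodes include the coordinate vectors divided by $2k$. Hence (8) bounds each column of $N(z_0)U$ by $2k(\eta+Ch)$, which suffices. For a cluster stencil, $\tau\le t_j^k\le ht_j$ for $j\ge1$. Hence (8) shows that every $x_j-x_0$ makes an angle $O(h)$ with the tangent line.

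It follows that the derivative of $z\mapsto u(g(z))$ at $z_0$ has least singular value at least $1/(2L)$. This map has bounded derivatives, and its value at $z_0$ has norm at most $\tau$. By the inverse function theorem it has a local inverse on a ball of constant radius about $0$.

Let $\Gamma$ be the composition of $g$ with that inverse. Its derivatives of orders $1,\dots,k$ are bounded by $C$. By (8), every tube point with $|x-x_0|\le2h$ has latent value within $4Lh$ of $z_0$, and so

$$
|x-\Gamma(u(x))|\le C\tau.\tag{9}
$$

**Reduction.** It suffices to prove that, for $|u|\le2h_\nu$,

$$
\|D\hat\Gamma(u)-D\Gamma(0)\|\le Ch,\qquad |\hat\Gamma(u)-\Gamma(u)|\le C\tau(1+|u|/\rho_\nu).\tag{10}
$$

The bound on $F_\nu$ then follows from (9).

For the derivative, $U^\top D\Gamma=I$ shows that the singular values of $D\Gamma$ are at least one. Its range at $u(g(z_0))$ is the tangent space. Thus (10) gives $\|\hat N-N(z_0)\|\le Ch$. Since $\hat ND\hat\Gamma(0)=0$,

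$$DF_\nu(x)=\hat N-\hat N\big(D\hat\Gamma(u(x))-D\hat\Gamma(0)\big)U^\top=N(z_0)+O(h).$$

**Regular stencils.** By (9), $\hat\Gamma$ and the degree-$(k-1)$ Taylor polynomial of $\Gamma$ differ by $O(h^k)$ at the nodes. The rescaled Lagrange basis is bounded, so $\|D\hat\Gamma-D\Gamma\|\le Ch^{k-1}$ on $|u|\le2h$. Also $\hat\Gamma(0)=x_0=\Gamma(0)+O(\tau)$. Since $h^{k-1}=\tau/\rho_\nu$, this proves (10).

**Cluster stencils.** Put $u_j=u(x_j)$ and $t_0=0$. The angle bound gives $|u_j|=(1+O(h))t_j$. Hence $|u_i-u_j|\ge\max\{t_i,t_j\}/3$ for $i\ne j$. On $|u|\le2t_1$, the Lagrange basis polynomials are therefore bounded by $C$, and their derivatives by $C/t_1$.

Let $\Gamma^*$ interpolate the exact values $\Gamma(u_j)$. On this interval, (9) gives

$$|\hat\Gamma-\Gamma^*|\le C\tau,\qquad |\hat\Gamma'-(\Gamma^*)'|\le C\tau/t_1\le Ch .$$

By the Hermite–Genocchi formula, the divided differences of $\Gamma$ of orders $1,\dots,k$ are bounded by $C$. For $|u|\le2\rho_\nu$, Newton's interpolation formula now gives $(\Gamma^*)'(u)=\Gamma'(0)+O(h)$ and

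$$|\Gamma(u)-\Gamma^*(u)|\le C\prod_{j=0}^{k-1}|u-u_j|\le C\rho_\nu t_1\cdots t_{k-1}=C\tau .$$

This proves (10). ∎

### A.2 Proof of Lemma 2

In the middle half of each $I\in\mathcal Q$, fix at least $cm$ *sites* at mutual distance at least $20Lh$.

For any stencil, the selection rule provides a patch whose center is within $4h$ of the stencil's center and whose inner radius is at least as large. The latent values of the two centers differ by at most $6Lh$. Thus stencils with latent centers within $h$ of different sites of $I$ yield different patches with $z_\nu\in I$.

**Regular stencils.** Integration gives $V_\nu\asymp h^d\Phi(s)$. For $d=1$ this uses $s\ge s_0$. There are at most $m=h^{-d}$ patches, which proves the upper bound.

At a site $z^*$, let the columns of $U$ be an orthonormal basis of the tangent space, and solve $Dg(z^*)y_j=U\omega_j$. Suppose each ball with center $z^*+hy_j$ and radius $\eta h/(4L)$ contains the latent value of an anchor. Those anchors satisfy

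$$|x_j-x_0-hU\omega_j|\le\eta h/2+Ch^2\le\eta h,$$

so they form a stencil.

Each ball has probability at least $c/m$. Splitting the anchors into $J+1$ groups shows that all the balls are occupied with probability at least $c$. The number of successful sites in $I$ therefore has mean at least $cm$. Changing one anchor changes this number by at most one, so its variance is at most $m$ by the Efron–Stein inequality. Chebyshev's inequality proves the lower bound, with failure probability at most $C/m$.

**Cluster stencils.** Here $V_\nu\asymp\rho_\nu$ and $m=1/h$. The condition $s<2^{-k}$ forces $m=\lfloor n/2\rfloor$. By (8), $t_j\asymp|z_j-z_0|$ in every stencil. Summing over all ordered tuples of anchors gives

$$
\mathbb E\sum_\nu\rho_\nu\le Cm^k\tau\Big(\int_{c\tau^{1/k}}^{Ch}\frac{dy}{y}\Big)^{k-1}\le C\Phi(s).
$$

Markov's inequality proves the upper bound.

For the lower bound, extend the anchors to an infinite i.i.d. sequence and retain an independent Poisson$(m/2)$ number of initial terms. Except with probability $C/m$, all retained terms are anchors. Thin their latent values to a homogeneous Poisson process on $Q$ with intensity $m/(2L)$.

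Attach to each site an interval of length $h/(2L)$. Call the interval good if it contains exactly $k$ points $z_0<\dots<z_{k-1}$ and the differences $y_j=z_j-z_0$ satisfy

$$y_1\ge2L\tau^{1/k},\qquad y_{j+1}\ge8L^2y_j .$$

In that case (8) gives $y_j/(2L)\le t_j\le2Ly_j$, so the corresponding anchors form a stencil.

Put $Y=\tau/(y_1\cdots y_{k-1})$ on a good interval and $Y=0$ otherwise. The stencil has radius at least $cY$, and $0\le Y\le h$. Restricting $z_0$ to the left half of the interval and $y_{k-1}$ to at most $h/(4L)$ gives

$$
\mathbb EY\ge cm^kh\tau\int\prod_{j=1}^{k-1}\frac{dy_j}{y_j}\ge ch\Phi(s).
$$

The last step holds for small $s_0$, because in logarithmic coordinates the region is a simplex of side $k^{-1}\log(1/s)-C$.

The variables $Y$ at different sites are independent. Their sum over $I$ has mean at least $c\Phi(s)$ and variance at most $h$ times its mean. Chebyshev's inequality finishes the proof, with failure probability at most $C/(n\Phi(s))$. ∎

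### A.3 Proof of Lemma 3

Condition on anchors for which Lemma 2 holds, applied with $\delta/2$. Put

$$q_\nu(x)=\frac{\mathbf 1\{|x-x_\nu|\le2h_\nu\}}{1+|x-x_\nu|^2/\rho_\nu^2},\qquad q=\sum_\nu q_\nu .$$

The $q_\nu$ have disjoint supports. From (8), (A2) and $\tau\le h\rho_\nu$, we get $\mathbb Eq_\nu(B)\le CV_\nu$. If $z_\nu\in Q$, integration over $\{z\in Q:|z-z_\nu|\le h_\nu/(4L)\}$ also gives $\mathbb Ew_\nu(B)\ge cV_\nu$.

**Noise.** Lemma 1 gives $|\psi|^2\le C\tau^2q$ at tube points. By (A4), $\Psi(a)$ is a difference of independent averages with the same mean. Hence

$$
\mathbb E|\Psi(a)|^2\le C\tau^2\Phi(s)/n.\tag{11}
$$

**Linearization.** Let $x$ be a tube point and let $|e|\le2\tau h^{-1/2}$. Then $|e|\le2h^{1/2}\rho_\nu\le\rho_\nu/2$ for every patch. Put $t=|x-x_\nu|$. If $t>3h_\nu/2$, both $w_\nu(x)$ and $w_\nu(x+e)$ vanish. Otherwise, the definition of $w_\nu$ and Lemma 1 give

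$$
|w_\nu(x+e)-w_\nu(x)|\le\frac{Cq_\nu(x)|e|}{\rho_\nu+t},\qquad |F_\nu(x+e)|\le C\tau\frac{\rho_\nu+t}{\rho_\nu}+2|e|,
$$

$$|F_\nu(x+e)-F_\nu(x)-N(z_\nu)e|\le Ch|e| .$$

Combining these bounds yields

$$
\Big|\psi(x+e)-\psi(x)-\sum_\nu w_\nu(x)N(z_\nu)e\Big|\le Ch^{1/2}q(x)|e|.\tag{12}
$$

**Signal.** Let a bar denote the average over the values $B_i$ of the treated units. For each $I\in\mathcal Q$, the function $\sum_{z_\nu\in I}w_\nu$ takes values in $[0,1]$ and has mean at least $c\Phi(s)$. Its average is at least half its mean, except with probability $C/(n\Phi(s))$. By Markov's inequality, $\bar q\le C\Phi(s)$ except with probability $\delta/8$.

On these events, (7) and (12) give, for all $e\in\mathcal A$ with $|e|\le2\tau h^{-1/2}$,

$$
\langle e,\Psi(a-e)-\Psi(a)\rangle\ge\sum_\nu\bar w_\nu|N(z_\nu)e|^2-Ch^{1/2}\bar q\,|e|^2\ge c\Phi(s)|e|^2 .
$$

If $|\tilde a-a|\le\tau h^{-1/2}$, then $a$ is feasible in (4), so $|\Psi(\hat a)|\le|\Psi(a)|$. Taking $e=a-\hat a$ gives $c\Phi(s)|\hat a-a|\le2|\Psi(a)|$. Now apply (11) and Markov's inequality. None of the events depends on the pilot. ∎

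### A.4 Proof of Theorem 1

By (A1), (A2) and (A4), the initial estimate has mean squared error at most $C/n$. If $\tau_*\ge\tau_0$ and $n$ is large, then $R_n(\sigma)\asymp n^{-1/2}$ and we are done.

Otherwise, $\tau_*\ge n^{-k-2}$ shows that the number of passes is at most some $J_0(d,k)$. We apply Lemma 3 to each pass with failure probability $\delta/(2J_0)$. By (3),

$$h\asymp\max\{n^{-1/d},\tau^{1/k}\},\qquad \Phi(s)\asymp\Phi(n^{k/d}\tau).$$

In view of (6), the hypotheses of the lemma hold once $\tau_0$ is small and $A$ and $n$ are large.

It remains to check the pilots. The first search radius is at least $n^{-1/2}h^{-1/2}$. The initial error exceeds it with probability at most $Ch\le\delta/2$.

In any later pass, $\tau_{j+1}\le n^{-1/2}$, so $h\le Cn^{-4\gamma}$. The search radius is then at least $cn^{\gamma}\tau_j$, while the previous error is at most $C\tau_j$. Thus every pilot is admissible for large $n$.

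The final error is at most $C\tau_*/\sqrt{n\Phi(n^{k/d}\tau_*)}$. This is at most $CR_n(\sigma)$ because $\bar\sigma\le\tau_*\le A\bar\sigma$. ∎

## Appendix B: The Lower Bound

We use the standard comparison of two mixtures (Tsybakov 2009, Chapter 2). The main step is to construct a random generator that can absorb the treatment effect exactly at every sample point. In this appendix $h=n^{-1/d}$.

### B.1 A Multiscale Prior

Fix a smooth function $\chi$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $[-1,1]^d$. For $l\ge0$ put $\ell_l=2^{-l}h$. For $y\in\ell_l\mathbb Z^d$ and a multi-index $\alpha$ of order at most $k$, define

$$
\phi_{l,y,\alpha}(z)=c_0\,2^{-l/4}\,\ell_l^{\,k}\,\chi\Big(\frac{z-y}{\ell_l}\Big)\Big(\frac{z-y}{\ell_l}\Big)^{\alpha}.
$$

Write $\mu=(l,y,\alpha)$. Let all $\xi_\mu$ and $\zeta_i$ be independent of each other and of the latent sample, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Set

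$$
g=g_0+e\sum_\mu\xi_\mu\phi_\mu,\qquad \epsilon_i=\sigma\zeta_ie .
$$

The supports have bounded overlap at each level, and $\sum_l2^{-l/4}<\infty$. The series therefore converges in $C^k$, with all derivatives up to order $k$ bounded by $Cc_0$. For small $c_0$, every realization of $g$ satisfies (A1) and (A3).

The square root of the cosine density has a derivative of $L^2$ norm $\pi/2$. A translation by $v$ thus has squared Hellinger distance at most $\pi^2v^2/4$. Squared Hellinger distance is subadditive over products. Hence translating $(\xi,\zeta)$ by a finitely supported vector $v$ changes its law by at most $(\pi/2)|v|$ in total variation.

### B.2 The Cost of Changing One Observation

**Lemma 4.** Almost surely, there are finitely supported vectors $v^{(i)}$ and numbers $W_i$, depending only on the latent sample, such that

$$\sum_\mu v^{(i)}_\mu\phi_\mu(Z_j)=\mathbf 1\{i=j\},\qquad |v^{(i)}|\le Ch^{-k}W_i .$$

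Each index $\mu$ is used by at most $k+1$ of these vectors. Moreover, for every $t>0$,

$$
\mathbb E\min\{1,t^2W_i^2\}\le C\Phi(t).\tag{13}
$$

*Proof.* Fix $i$. Let $hD_1\le hD_2\le\cdots$ be the distances from $Z_i$ to the other latent points, and put $\delta_j=\min\{D_j,1\}$.

Take the least $l$ with $2\sqrt d\,2^{-l}<\delta_{k+1}$, so that $2^{-l}\asymp\delta_{k+1}$. Let $y$ be a point of $\ell_l\mathbb Z^d$ nearest to $Z_i$. Besides $Z_i$, the cube $y+\ell_l[-1,1]^d$ can contain only neighbors with $j\le k$ and $D_j<1$.

For each $j\le k$ with $D_j<1$, take the affine function that equals one at $Z_i$, vanishes at neighbor $j$, and has gradient of norm $1/(hD_j)$. Multiply these functions together and by $\chi((z-y)/\ell_l)$. The result equals one at $Z_i$ and vanishes at every other sample point.

In the variable $(z-y)/\ell_l$, the $j$th factor has coefficients at most $C\delta_{k+1}/\delta_j$. The prefactor in $\phi_{l,y,\alpha}$ is of order $h^k\delta_{k+1}^{k+1/4}$. Expanding in these functions gives the norm bound with

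$$
W_i=\delta_{k+1}^{-1/4}\prod_{j=1}^k\delta_j^{-1}.\tag{14}
$$

A cube that is used contains at most $k+1$ sample points, and it contains every point that uses it. This proves the overlap claim.

**A refinement in the plane.** Suppose $d=2$ and $D_2<1$. Let $\vartheta$ be the angle at $Z_i$ between its two nearest neighbors. The line through them is at distance at least $h\delta_1|\sin\vartheta|/2$ from $Z_i$.

We may replace the first two affine factors by a single one that vanishes on this line. Up to a constant, this multiplies the bound (14) by $\delta_2/(\delta_{k+1}|\sin\vartheta|)$. Choose the better construction, and use

$$\min\{1,x\}\le x^{1/4},\qquad \delta_2^{1/2}\le\prod_{j=2}^k\delta_j^{1/(2k)} .$$

For $d=2$ we may therefore replace (14) by

$$
W_i^2=\frac{H}{\delta_1^{2}},\qquad H=|\sin\vartheta|^{-1/2}\,\delta_{k+1}^{-1}\prod_{j=2}^k\delta_j^{-2+1/(2k)}\ge1.\tag{15}
$$

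When $D_2\ge1$ we set $H=1$, which agrees with (14).

**Expectations.** It suffices to treat $t\le1$. Let $r$ be the number of indices $j\le k+1$ with $D_j<1$. Sum over $r$ and over the identities of these neighbors, and use $f\le L$ and $nh^d=1$. This bounds the expectation in (13) by

$$
\sum_{r=0}^{k+1}(2L)^r\int_{|x_1|,\dots,|x_r|\le1}\min\{1,t^2W^2\}\,dx_1\cdots dx_r .
$$

Here $W$ is given by (14) or (15), with $\delta_j=|x_j|$ for $j\le r$ and $\delta_j=1$ otherwise. The term $r=0$ equals $t^2$. We bound the others by dimension.

For $d\ge3$, the function $|x|^{-2}$ is integrable on the unit ball, so each integral is at most $Ct^2$.

For $d=2$, bound the integrand by $H\min\{1,t^2/|x_1|^2\}$. The factor $H$ does not depend on $|x_1|$, and its angular and radial factors are all integrable. The integral over $|x_1|$ is at most $Ct^2\log(e/t)$.

For $d=1$, extract the integrable factor $\delta_{k+1}^{-1/2}\ge1$. A product of $j$ uniform variables has density $\log^{j-1}(1/u)/(j-1)!$ on $(0,1)$. For $j=\min\{r,k\}$, the remaining integral is at most

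$$C\int_0^1\min\{1,t^2/u^2\}\log^{j-1}(1/u)\,du\le Ct\log^{k-1}(e/t).$$

This proves (13). ∎

### B.3 Proof of Theorem 2

Put $\theta=2cR_n(\sigma)$, with $c$ to be chosen small. Let $P_0$ and $P_1$ be the laws of $(Z_i,M_i)_{i\le2n}$ under the prior, with $a=0$ and $a=\theta e$ respectively.

Condition on the latent sample. Adding $\theta e$ to one treated observation can be reproduced exactly in either of two ways:

- translate $\xi$ by $\theta v^{(i)}$;
- if $\sigma>0$, translate $\zeta_i$ by $\theta/\sigma$.

Choose one way for each treated unit, and let $v$ be the total translation. The data under $P_1$ are the same function of $(\xi,\zeta)+v$ as the data under $P_0$ are of $(\xi,\zeta)$. Therefore

$$
\mathrm{TV}(P_0,P_1)\le C\big(\mathbb E\min\{1,|v|^2\}\big)^{1/2}.\tag{16}
$$

**Case $\sigma\le r_n$.** Use the first way for every unit. For large $n$, (6) gives $R_n(\sigma)\le2r_n$. With $t=4cn^{k/d}r_n$, the norm and overlap bounds of Lemma 4 give $|v|^2\le C\sum_it^2W_i^2$. By (13) and (6), for large $n$,

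$$\mathbb E\min\{1,|v|^2\}\le Cn\Phi(t)\le Cc .$$

**Case $\sigma>r_n$.** Put $t=n^{k/d}\sigma$. Use the first way when $tW_i\le1$ and the second otherwise. Lemma 4 and (5) give

$$
\mathbb E|v|^2\le C\frac{\theta^2}{\sigma^2}\sum_{T_i=1}\mathbb E\min\{1,t^2W_i^2\}\le C\frac{\theta^2}{\sigma^2}\,n\Phi(t)\le Cc^2 .
$$

In both cases, a small $c$ makes (16) at most $1/3$. The two error probabilities of any test between $P_0$ and $P_1$ then sum to at least $2/3$.

Apply this to the test that selects whichever of $0$ and $\theta e$ is closer to $\hat a$. Under one of the mixtures, $|\hat a-a|\ge\theta/2$ with probability at least $1/3$. The same then holds for at least one realization of $g$. ∎

### B.4 Proof of Corollary 1

Regard $(Z,M)$ as the observation in (2), with $g(z)=(z,G(z))$ and $\mathcal A=\{0\}^d\times\mathbb R$. For a unit vector $e\in\mathcal A$, we have $|N(z)e|^2=(1+|\nabla G(z)|^2)^{-1}$. Thus (A1)–(A4) hold with $1+L^2$ in place of $L$, and Theorem 1 gives the upper bound.

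For the lower bound, take $g_0(z)=(z,0)$ in the proof of Theorem 2. The prior changes only the last coordinate, by a function whose derivatives are at most $Cc_0\le L$. Every model used there is therefore of the form in the corollary. ∎
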